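\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{SGFusion Revisited: A Minimum Principle for Last-Iterate Convergence in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SGFusion trains one federated model per geographical zone by mixing the zone's gradient with gradients of randomly sampled zones. Its convergence theorem bounds the excess risk of the last iterate by $O(\log T/T)$ plus a heterogeneity term. This paper gives a short, self-contained proof of that bound, with smaller constants, for fusion weights whose conditional means stay fixed during training. The proof telescopes one inequality and then looks at the last minimum of a scalar sequence. Some condition on the weights is unavoidable. On the whole parameter space, the original hypotheses are contradictory, so the theorem holds vacuously. On a convex set containing the iterates, the theorem is false for self-attention weights: we construct three losses with a common minimizer and last-iterate error at least $T^{-59/60}$. For self-attention weights, our argument still proves the bound for the averaged iterate.
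\end{abstract}

\section{Introduction}

Zone-based federated learning (FL) keeps a separate model for each geographical zone and lets zones exchange gradients \cite{jiang}. In SGFusion, due to Nguyen et al.\ \cite{sgfusion}, the partner zones are drawn at random and weighted by self-attention. Theorem~1 of \cite{sgfusion} considers $\mu$-strongly convex, $G$-Lipschitz losses whose minimizers lie within distance $\tau$ of each other. It asserts that the expected excess risk of zone $z$ at the last iterate is at most
\begin{equation}\label{eq:source}
R_T=\frac{10G^2}{\mu T}+\frac{16G^2}{\mu T}\Big(1+\log\frac T2\Big)+\frac{\bar G}{2\mu}\,\frac{1+\log T}{T}+\frac{3G\tau}{2}P .
\end{equation}
Here $p_{z,z'}$ is the probability that $z$ samples $z'$, $P=\sum_{z'\ne z}p_{z,z'}$, and $\bar G=G^2[(1+P)^2+\sum_{z'\ne z}p_{z',z}(1-p_{z,z'})]$.

\textbf{Challenges.} The proof in \cite{sgfusion} delegates its main step to the analysis of Shamir and Zhang \cite{shamir}, which itself relies on two results of \cite{rakhlin}. That step also has a gap. The analysis of \cite{shamir} uses earlier iterates as comparison points $\theta$, whereas \cite{sgfusion} controls its error term $G\|\theta^*_{z'}-\theta\|$ only at $\theta=\theta_z^*$. We therefore ask: \textit{``What is the shortest route to Eq.~\eqref{eq:source}, and for which fusion weights is it valid?''}

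\textbf{Contributions.} \textbf{(1)} We prove a bound stronger than Eq.~\eqref{eq:source} for weights with fixed conditional means (Theorem~\ref{thm:upper}). This matches the calculation in \cite{sgfusion}, where the weights carry no round index and their contributions from different rounds are collected as equal terms. Our proof cites no earlier result. \textbf{(2)} The same inequality covers arbitrary normalized weights, including self-attention, if the iterates are averaged. \textbf{(3)} Apart from the vacuous whole-space reading, we do not prove Eq.~\eqref{eq:source} for the last iterate under self-attention, because that statement is false (Theorem~\ref{thm:lower}). The counterexample plays no part in the convergence proof.

\section{Background and Related Work}

\textbf{Suffix averaging.} Shamir and Zhang \cite{shamir} obtained the $O(\log T/T)$ last-iterate rate for stochastic gradient descent (SGD) through a recursion between the averages of the last $k$ objective values. The shortest version we know is due to de Feo \cite[Sec.~2.2]{defeo}, building on \cite{harvey}. It telescopes the one-step inequality of online gradient descent \cite{hazan}, derives the recursion for suffix averages, and telescopes again. We use the same one-step inequality, and we take from \cite{shamir} the idea of comparing with an earlier iterate.

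\textbf{Other last-iterate arguments.} Suffix averages can be replaced by a moving comparison point \cite{zamani,liu} or by a Moreau envelope \cite{condat,grimmer}. Beretta et al.\ \cite{beretta} begin their finite-dimensional analysis by selecting the last best iterate. We make a similar selection after subtracting an explicit sequence from the objective values, which forces the selected round to be the final one.

\textbf{Lower bounds.} Our counterexample uses the classical device of a maximum of affine functions that exposes a new coordinate in each round \cite{nemirovski,harvey}. An auxiliary coordinate keeps the iterates distinct, as in \cite{defeo}. The additional ingredient is a slow alternation of the weights, which passes the error back and forth between two zones and enlarges it each time.

\section{Stochastic Geographic Gradient Fusion}

Let $Z$ be a finite set of zones with differentiable losses $F_{z'}:\mathbb R^d\to\mathbb R$ and minimizers $\theta^*_{z'}$. Fix $z\in Z$, and write $\theta^1,\theta^2,\dots$ for its iterates. In round $t$, a set $\mathcal N_t\subseteq Z\setminus\{z\}$ is drawn from a fixed distribution, independently of the past, with $\Pr[z'\in\mathcal N_t]=p_{z,z'}$. The update is
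\begin{equation}\label{eq:update}
\theta^{t+1}=\theta^t-\frac1{\mu t}\sum_{z'\in Z}w^t_{z'}\nabla F_{z'}(\theta^t),
\end{equation}
where $w^t_z=1$ and all other zones outside $\mathcal N_t$ have weight $0$. With $\sigma$ the sigmoid function, the self-attention rule of \cite{sgfusion} is
\begin{equation}\label{eq:attention}
w^t_{z'}=\frac{\exp\sigma(\ip{\nabla F_z(\theta^t)}{\nabla F_{z'}(\theta^t)})}{\sum_{\tilde z\in\mathcal N_t}\exp\sigma(\ip{\nabla F_z(\theta^t)}{\nabla F_{\tilde z}(\theta^t)})},\qquad z'\in\mathcal N_t .
\end{equation}
We allow any weights that share the following properties of this rule:
\begin{equation}\label{eq:weights}
w_z^t=1,\qquad w^t_{z'}\ge0,\qquad \sum_{z'\ne z}w^t_{z'}\le1,\qquad \E\, w^t_{z'}\le p_{z,z'}\quad(z'\neq z).
\end{equation}

\section{Theoretical Guarantees}

\subsection{Convergence Analysis}

Let $W\subseteq\mathbb R^d$ be a convex set that contains all the minimizers and, almost surely, the iterates $\theta^1,\dots,\theta^T$. The three hypotheses of \cite{sgfusion}, imposed on $W$, are as follows.

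\begin{assumption}\label{a:convex}
For all $z'\in Z$ and $\theta,\theta'\in W$, $F_{z'}(\theta')\ge F_{z'}(\theta)+\ip{\nabla F_{z'}(\theta)}{\theta'-\theta}+\frac\mu2\|\theta'-\theta\|^2$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{a:lip}
For all $z'\in Z$ and $\theta\in W$, $\|\nabla F_{z'}(\theta)\|\le G$.
\end{assumption}
\begin{assumption}\label{a:tau}
For all $z',z''\in Z$, $\|\theta^*_{z'}-\theta^*_{z''}\|\le\tau$.
\end{assumption}

In \cite{sgfusion}, no domain is named, and the gradient in Assumption~\ref{a:convex} is misprinted at $\theta'$. With either placement, adding the inequality to its copy with $\theta,\theta'$ exchanged gives $\mu\|\theta-\theta'\|\le\|\nabla F_{z'}(\theta)-\nabla F_{z'}(\theta')\|\le2G$. No loss satisfies this on $W=\mathbb R^d$, a well-known conflict \cite{hogwild}. The whole-space reading of the theorem is thus true but empty, which is why we work on $W$. For the last iterate we also use the following condition.

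\begin{assumption}\label{a:fixed}
There are constants $\bar w_{z'}$ such that $\E[w^t_{z'}\mid\theta^1,\dots,\theta^t]=\bar w_{z'}$ for all $t$ and $z'$.
\end{assumption}

It holds whenever the weights are a fixed function of $\mathcal N_t$. Examples are uniform weights, weights computed from label distributions, and Eq.~\eqref{eq:attention} itself when at most one zone is sampled per round.

\begin{theorem}\label{thm:upper}
Let $T\geq1$, let the iterates and weights satisfy Eqs.~\eqref{eq:update} and \eqref{eq:weights}, and let Assumptions~\ref{a:convex}--\ref{a:tau} hold. Put
\[
B_T=\frac{12G^2(1+\log T)}{\mu T}+G\tau\min\{1,P\}.
\]
(i) Under Assumption~\ref{a:fixed}, $\E F_z(\theta^T)-F_z(\theta_z^*)\le B_T$.

\noindent(ii) With or without Assumption~\ref{a:fixed}, the average $\bar\theta=\frac1T\sum_{t=1}^T\theta^t$ satisfies
\[
\E F_z(\bar\theta)-F_z(\theta^*_z)+\frac\mu2\,\E\|\theta^{T+1}-\theta_z^*\|^2\le B_T .
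\]
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:update} is a gradient step on $\Phi_t=\sum_{z'}w^t_{z'}\,(F_{z'}-F_{z'}(\theta^*_{z'}))$. On $W$, this function is $\mu$-strongly convex, has gradients of norm at most $2G$, and satisfies
\begin{equation}\label{eq:sandwich}
F_z-F_z(\theta_z^*)\le\Phi_t,\qquad \E\Phi_t(\theta^*_z)\le G\tau\min\{1,P\}.
\end{equation}
For $y\in W$, strong convexity and the expansion of $\|\theta^{t+1}-y\|^2$ give
\begin{align*}
\Phi_t(\theta^t)-\Phi_t(y)&\le\ip{\nabla\Phi_t(\theta^t)}{\theta^t-y}-\frac\mu2\|\theta^t-y\|^2\\
&\le\frac{\mu(t-1)}2\|\theta^t-y\|^2-\frac{\mu t}2\|\theta^{t+1}-y\|^2+\frac{2G^2}{\mu t}.
\end{align*}
Write $\theta^0:=\theta^*_z$. For $0\le s<T$, take $y=\theta^s$ and sum over $s<t\le T$. The initial term $\frac{\mu s}2\|\theta^{s+1}-\theta^s\|^2$ vanishes if $s=0$, and otherwise is at most $\frac{2G^2}{\mu s}\le\frac{4G^2}{\mu(s+1)}$. Hence
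\begin{equation}\label{eq:regret}
\sum_{t=s+1}^T\big[\Phi_t(\theta^t)-\Phi_t(\theta^s)\big]+\frac{\mu T}2\|\theta^{T+1}-\theta^s\|^2\le\frac{6G^2}\mu\sum_{t=s+1}^T\frac1t .
\end{equation}
Part (ii) is the case $s=0$ divided by $T$, combined with Eq.~\eqref{eq:sandwich} and the convexity of $F_z$.

For (i), Assumption~\ref{a:fixed} makes $a_s:=\E\Phi_t(\theta^s)$ the same for all rounds $t\ge s$. Let
\[
K_t=\frac{6G^2}{\mu}\sum_{r=1}^t\frac1{r(T-r+1)},\qquad 0\le t\le T .
\]
Each index $r>s$ occurs in $T-r+1$ of the differences $K_t-K_s$, so the right side of Eq.~\eqref{eq:regret} equals $\sum_{t>s}(K_t-K_s)$. Taking expectations,
\[
\sum_{t=s+1}^T\big[(a_t-K_t)-(a_s-K_s)\big]\le0\qquad(0\le s<T).
\]
The last index $s\in\{0,\dots,T\}$ minimizing $a_s-K_s$ must therefore be $T$, since otherwise every term of this sum would be positive. Thus $a_T\le a_0+K_T$. Partial fractions give $K_T=\frac{12G^2}{\mu(T+1)}\sum_{r=1}^T\frac1r$, and Eq.~\eqref{eq:sandwich} finishes the proof.
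\end{proof}

Since $10+16(1+\log(T/2))\ge14+16\log T$, we have $B_T\le R_T$ for every $T\geq 1$. Theorem~\ref{thm:upper} therefore yields Eq.~\eqref{eq:source} with the $\bar G$ term deleted and with $\frac32P$ reduced to $\min\{1,P\}$. The resulting bound does not grow with the number of zones.

\subsection{Lower Bound Analysis}

We now show that Assumption~\ref{a:fixed} cannot be dropped from part (i). The example has three zones and $p_{0,1}=p_{0,2}=1$. The dendrogram sampling of \cite{sgfusion} produces these probabilities when zone $0$ is a child of the root.

\begin{theorem}\label{thm:lower}
For infinitely many $T$, there are a dimension $d$, an initial point, and $C^\infty$ losses $F_0,F_1,F_2$ on $\mathbb R^d$ with the following properties. Assumptions~\ref{a:convex}--\ref{a:tau} hold on the unit ball $W$ with $\mu=1$, $G=12$ and $\tau=0$. The iterates $\theta^1,\dots,\theta^T$ given by Eqs.~\eqref{eq:update}--\eqref{eq:attention}, with $z=0$ and $p_{0,1}=p_{0,2}=1$, lie in $W$, and
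\[
F_0(\theta^T)-F_0(\theta_0^*)\ge T^{-59/60}.
\]
\end{theorem}

\begin{proof}
We prescribe a path, then slopes and weights along it, and finally build losses that realize them. Fix an integer $n\ge1$ and put
\[
N=10^{4n},\qquad \gamma_t=\frac{(t-1)(t-2)}{3N(N-1)},\qquad h_t=\gamma_{t+1}-\gamma_t=\frac2t\gamma_{t+1}.
\]
Then $\sum_{t=N}^{2N-1}h_t=1$. For $N\le t\le3N$, we have $\frac2{3N}\le h_t\le\frac3N$ and $\gamma_t\le4$.

\textbf{Step 1: The path.} Let $f_N,\dots,f_{2N-1},e_1,\dots,e_n$ be an orthonormal basis of $\mathbb R^{N+n}$, and define the unit vector $e_0=\sum_l\sqrt{h_l}f_l$. Set $y_1=0$ and $y_{t+1}=y_t-h_tv_t$, where
\[
v_t=0\quad(t<N),\qquad v_t=e_0-2f_t/\sqrt{h_t}\quad(N\le t<2N).
\]
This gives $y_{2N}=e_0$. From round $2N$ on, we run phases $k=1,\dots,n$, starting with $r_0=V_0=1$. In phase $k$,
\[
v_t=d_k:=m_k(e_{k-1}-e_k),\qquad m_k=\frac{7V_{k-1}}{12\,r_{k-1}}.
\]
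The phase ends once the sum of $m_kh_t$ over its rounds is at least $r_{k-1}/28$. Call this sum $r_k$, and put $V_k=\frac75(1-2r_k/r_{k-1})V_{k-1}$. We claim that all phases end before round $3N$ and that
\begin{equation}\label{eq:growth}
\frac{r_{k-1}}{28}\le r_k\le\frac{r_{k-1}}{14},\qquad \frac65V_{k-1}\le V_k\le\frac75V_{k-1}.
\end{equation}
If this holds for the phases before $k$, then $\frac7{12}\le m_k\le40^n$. A round $t\le3N$ adds at most $3\cdot40^n/N\le28^{-n}\le r_{k-1}/28$ to the sum, which therefore stays at most $r_{k-1}/14$. The $h_t$ used by phases $1,\dots,k$ before round $3N$ then total at most $\frac{12}7\sum_{i\ge1}14^{-i}<\frac23\le\sum_{t=2N}^{3N-1}h_t$. So phase $k$ ends in time, and Eq.~\eqref{eq:growth} follows.

Let $T\in(2N,3N]$ be the round following the last phase. We count it as part of phase $n$, with $v_T=d_n$. During phase $k$, the point $y_t$ lies on the segment $[u_{k-1},u_k]$, where
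\[
u_k=e_0+\sum_{i=1}^kr_i(e_i-e_{i-1}),
\]
and $y_T=u_n$. The product $\ip{e_{k-1}-e_k}{u_i}$ equals $0$, $r_{k-1}$, $r_{k-1}-2r_k$ and $r_{k-1}-2r_k+r_{k+1}$ for $i<k-1$, $i=k-1$, $i=k$ and $i>k$, respectively. Since $(6/5)^2\ge7/5$, Eq.~\eqref{eq:growth} gives
\begin{equation}\label{eq:table}
\ip{d_k}{u_{k-1}}=\tfrac7{12}V_{k-1},\qquad \ip{d_k}{u_k}=\tfrac5{12}V_k,\qquad 0\le\ip{d_k}{u_i}\le\tfrac5{12}V_i\quad(i\ne k-1,k).
\end{equation}

\textbf{Step 2: The slopes.} For $t\le T$ and $j\in\{0,1,2\}$, we construct vectors $g_{t,j}$ of norm at most $3\sqrt N$ and weights $\{\lambda_{t,1},\lambda_{t,2}\}=\{\frac13,\frac23\}$ such that
\begin{align}
g_{t,0}+\lambda_{t,1}g_{t,1}+\lambda_{t,2}g_{t,2}&=2v_t,\label{eq:mix}\\
\ip{g_{t,j}}{y_t}&\ge\ip{g_{l,j}}{y_t}\qquad\text{for all }l\le T.\label{eq:active}
\end{align}
We always take $g_{t,0}=\frac12(g_{t,1}+g_{t,2})$, so it suffices to treat $j\in\{1,2\}$. For $t<2N$, let $g_{t,j}=v_t$ and $\lambda_{t,1}=\frac13$. These vectors have norm at most $1+\sqrt{6N}\le3\sqrt N$, and Eq.~\eqref{eq:mix} is clear.

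For $t$ in phase $k$, let $\lambda_{t,j}=\frac13$ if $j\equiv k$ and $\lambda_{t,j}=\frac23$ otherwise, where congruences are modulo $2$. Put $\omega_{t,j}=\frac14+\frac12\lambda_{t,j}$, which is $\frac5{12}$ or $\frac7{12}$, respectively. The vectors $u_0,\dots,u_n$ form a basis of $U=\operatorname{span}(e_0,\dots,e_n)$, so we may define $g_{t,j}\in U$ by
\[
\ip{g_{t,j}}{u_i}=\mathbf 1[i\equiv j]\,\ip{d_k}{u_i}/\omega_{t,j},\qquad 0\le i\le n .
\]
Then $\omega_{t,1}g_{t,1}+\omega_{t,2}g_{t,2}=d_k$, which is Eq.~\eqref{eq:mix}. By Eq.~\eqref{eq:table},
\begin{equation}\label{eq:vertex}
0\le\ip{g_{t,j}}{u_i}\le\mathbf 1[i\equiv j]\,V_i,\quad\text{with equality on the right for }i\in\{k-1,k\}.
\end{equation}
In particular, $|\ip{g_{t,j}}{e_0}|\le1$ and $|\ip{g_{t,j}}{e_i-e_{i-1}}|\le V_n/r_i\le28^iV_n$. Summing geometric series gives $\|g_{t,j}\|\le2\cdot28^nV_n\le3\sqrt N$.

It remains to check Eq.~\eqref{eq:active}. For $t<N$, we have $y_t=0$. For $N\le t<2N$, put $H=\sum_{l=N}^{t-1}h_l$, so that $y_t=2\sum_{l=N}^{t-1}\sqrt{h_l}f_l-He_0$. The projection of $y_t$ onto $U$ is $He_0$. Hence $\ip{g_{l,j}}{y_t}$ is $0$ for $l<N$, is $3H-4\cdot\mathbf 1[l<t]$ for $N\le l<2N$, and is at most $H$ for $l\ge2N$. The maximum is attained at $l=t$. Finally, for $t$ in phase $k$, it suffices to compare the slopes at $u_{k-1}$ and $u_k$. There, Eq.~\eqref{eq:vertex} handles $l\ge2N$ and $l<N$, while $\ip{v_l}{u_i}=-\ip{e_0}{u_i}\le0$ for $N\le l<2N$.

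\textbf{Step 3: The attention weights.} Let $x_1=x_2=0$ and $x_t=y_t/\gamma_t$ for $t\ge3$. Then
\begin{equation}\label{eq:x}
x_{t+1}=\Big(1-\frac2t\Big)x_t-\frac2tv_t .
\end{equation}
Eq.~\eqref{eq:mix} gives $\|v_t\|\le3\sqrt N$, so $\|x_t\|\le3\sqrt N$ by induction. Let $c_1=0.1$ and $c_{t+1}=(1-\frac5{2t})c_t$. This sequence begins $0.1,\,-0.15,\,0.0375$ and then decreases strictly through positive values, so its terms are distinct and nonzero. With $\varepsilon=1/(10\sqrt N)$, the intended iterates and gradients in $\mathbb R^{N+n+2}$ are
\[
\theta^t=(\varepsilon x_t,\;0,\;c_t),\qquad \xi_{t,j}=\big(\varepsilon(x_t+g_{t,j}),\;\beta_{t,j},\;\tfrac54c_t\big).
\]
Here $\beta_{t,j}=-5\beta$ for the zone with $\lambda_{t,j}=\frac13$, and $\beta_{t,j}=\beta$ for the other two zones. We choose $\beta\in[0,2]$ separately in each round, as follows.

Without its middle coordinate, each $\xi_{t,j}$ has norm less than $1$. The inner products of $\xi_{t,0}$ with the other two gradients are therefore $\beta^2+\alpha$ and $-5\beta^2+\alpha'$, where $\alpha,\alpha'\in[-1,1]$ do not depend on $\beta$. The difference
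\[
\sigma(\beta^2+\alpha)-\sigma(-5\beta^2+\alpha')
\]
is at most $\frac12$ at $\beta=0$, and at least $\sigma(3)-\sigma(-19)>0.9$ at $\beta=2$. Choose $\beta$ so that it equals $\log2$. Then Eq.~\eqref{eq:attention}, applied to the gradients $\xi_{t,j}$, returns exactly $\lambda_{t,1}$ and $\lambda_{t,2}$. Moreover, Eqs.~\eqref{eq:mix} and \eqref{eq:x}, the identity $1+\frac23-\frac53=0$, and the recursion for $c_t$ give
\[
\theta^t-\frac1t\big(\xi_{t,0}+\lambda_{t,1}\xi_{t,1}+\lambda_{t,2}\xi_{t,2}\big)=\theta^{t+1}.
\]
Thus any losses with $\nabla F_j(\theta^t)=\xi_{t,j}$ produce the iterates $\theta^t$, all of which lie in the unit ball.

\textbf{Step 4: The losses.} Define
\[
A_{l,j}(x,b,c)=\varepsilon\ip{g_{l,j}}{x}+\beta_{l,j}b+\tfrac18(2c_lc-c_l^2),\qquad \psi_j=\max\{0,A_{1,j},\dots,A_{T,j}\}.
\]
The function $\psi_j$ is convex, nonnegative and $11$-Lipschitz. It vanishes near the origin, because $A_{l,j}(0)<0$ for all $l$. Furthermore,
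\[
A_{l,j}(\theta^t)=\varepsilon^2\ip{g_{l,j}}{x_t}+\tfrac18\big(c_t^2-(c_t-c_l)^2\big).
\]
By Eq.~\eqref{eq:active}, this is maximized only at $l=t$, and the maximum is positive because $g_{1,j}=0$ and $c_t\neq0$. Hence $\psi_j=A_{t,j}$ near $\theta^t$. Convolution with a smooth, even probability density of sufficiently small support gives a $C^\infty$ function $\tilde\psi_j$ with all of these properties.

Let $F_j(\theta)=\frac12\|\theta\|^2+\tilde\psi_j(\theta)$. Each $F_j$ is $1$-strongly convex, has gradients of norm at most $12$ on the unit ball, attains its minimum $0$ at the origin, and satisfies $\nabla F_j(\theta^t)=\xi_{t,j}$. By Eqs.~\eqref{eq:vertex} and \eqref{eq:growth},
\[
F_0(\theta^T)\ge\varepsilon^2\ip{g_{T,0}}{x_T}=\frac{\varepsilon^2V_n}{2\gamma_T}\ge\frac{(6/5)^n}{800N}.
\]
Since $\log(6/5)/\log10^4>1/60$, the right side is at least $N^{-59/60}\ge T^{-59/60}$ for all large $n$.
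\end{proof}

In these instances $P=2$, $\bar G=9G^2$ and $\tau=0$, so $R_T=O(\log T/T)$ with an absolute constant. Eq.~\eqref{eq:source} therefore fails for large $T$, and no change of its numerical constants can repair it.

\section{Discussion}

Compared with the route through \cite{sgfusion,shamir,rakhlin}, the proof of Theorem~\ref{thm:upper} needs no variance calculation for the sampling, no preliminary estimate of the distance to the minimizer, and no theorem on suffix averaging. Once $\Phi_t$ is introduced, part (i) could also be finished with the argument of de Feo \cite{defeo}. Our saving over that argument is more modest. The minimizer is treated as one more comparison point $\theta^0$, and the choice of a single index replaces the suffix averages, their recursion, and the second telescoping sum. The price is a leading constant of $12$ where \cite{defeo} would give $4$, which Eq.~\eqref{eq:source} can absorb.

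The dimension in Theorem~\ref{thm:lower} grows with $T$, and the curvature of the losses is not uniformly bounded. If $F_z(\theta)-F_z(\theta_z^*)\le\frac L2\|\theta-\theta_z^*\|^2$ for all $\theta$, as holds for $L$-smooth losses, then Theorem~\ref{thm:upper}(ii) gives $\E F_z(\theta^{T+1})-F_z(\theta_z^*)\le\frac L\mu B_T$ under self-attention. We have not determined the exact worst-case last-iterate rate without such a condition.

\section{Conclusions}

For fusion weights with fixed conditional means, the SGFusion bound follows, with better constants, from one telescoping sum and a minimum principle. Under self-attention, the same bound holds for the averaged iterate, while the last iterate can exceed it by a power of $T$ even when all zones share a minimizer.

\end{document}
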